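# Transient Delay in Multi-Server Queues and Feedforward Networks with Arbitrary Service Distributions

Claude

*Autonomous unpublished manuscript*

We study acyclic networks of $J$ first-come first-served stations, fed by Poisson arrivals and started empty. The stations have $m$ servers each and share one service distribution, of which we assume only a finite mean. We bound the mean waiting time over every horizon from above and below by one explicit integral. The bounds match up to a constant factor, a factor of four in the horizon, and an additive term that does not grow with $m$ or the horizon. They hold whenever the utilization $\rho$ of the busiest station lies in $[\rho_0,1]$, and the constant factors depend only on $J$ and $\rho_0>0$. The integral is an average of worst case values, as in robust queueing. For Pareto service times of index $\alpha\in(1,2)$, with $\rho\ge1/2$ and at least $3/(\alpha-1)$ spare servers, one plus the mean wait up to time $T$ has order $1+m^{-1/(\alpha-1)}\min\{T,(1-\rho)^{-1/(\alpha-1)}\}^{3-\alpha}$.

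*Key words:* Transient Queueing Theory, Multi-Server Queues, Feedforward Networks, Heavy Tails, Relaxation Time

## 1. Introduction

For a single server, the transient mean waiting time has been known since Spitzer (1956): the maximum of a random walk over $n$ steps has mean $\sum_{k\le n}\mathbb E S_k^+/k$. The formula covers every distribution, load and horizon. Multi-server queues have no such formula, and two moments of the service time do not suffice to approximate their mean delay (Gupta et al. 2010).

Bandi, Bertsimas and Youssef (henceforth BBY) ask how waiting times evolve, and how long they take to settle, in multi-server queues and feedforward networks with heavy tails. They compute worst case delays over uncertainty sets and then average over the level of conservatism. They support the method by simulation, and their errors for heavy tails grow with the number of servers. It is left open whether any average of worst cases is accurate uniformly in that number.

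The closest rigorous results concern one station in steady state. Scheller-Wolf and Sigman (1997), Scheller-Wolf (2003) and Foss and Korshunov (2012) relate the moments and tails of the delay to the number of spare servers in a fixed queue. Blanchet and Murthy (2015) treat the half-loaded two-server queue. Li and Goldberg (2017) and Hong (2025) give upper bounds that are uniform in the number of servers and need more than two moments. Goldberg and Li (2017) allow infinite variance in the Halfin–Whitt regime, where Reed (2009) obtains a transient limit on bounded time intervals. Baccelli and Foss (2004) study moments and tails for fixed monotone-separable networks. These works allow renewal arrivals, but none gives two-sided bounds that are uniform in the horizon, the load and the number of servers.

**Contributions**

We prove such bounds for initially empty acyclic networks of identical stations with Poisson arrivals and utilization in $[\rho_0,1]$. Theorem 1 shows that Spitzer's formula, applied to the occupancy of an infinite-server queue, gives the order of the mean wait for every service distribution with finite mean. The bounds carry an additive term on the scale of a service time, so they are informative when waiting dominates service. The formula is also an average of worst case values, which gives a version of the BBY method a guarantee. Theorem 3 evaluates it for Pareto service times.

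The main obstacle is that no fixed fraction of the spare capacity may be given away, since one more blocked server can change the growth exponent. Our comparisons therefore count long jobs exactly and lose constants only on short ones. Counting long jobs through an infinite-server queue appears in Whitt (2000), and Reed (2009) writes the queue as an infinite-server queue plus a correction due to waiting. The fluid queue of Section 3 is the model of Borst and Zwart (2005).

Section 2 states the model and the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats Pareto tails, and Section 6 concludes.

## 2. Proposed Framework

### 2.1. Uncertainty Modeling

**Assumption 1.**

(a) *Stations $1,\dots,J$ each have $m$ servers and unlimited waiting room. Service is first-come first-served, with ties broken by order of entry into the network. The network is empty at time $0$.*

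(b) *Jobs enter according to a Poisson process. Their routes are i.i.d. nonempty increasing sequences of stations.*

(c) *Service times are independent copies of $X>0$ with $\mathbb EX<\infty$, independent of entries and routes.*

A single queue and a tandem line are special cases. Let $\lambda$ be the largest, over stations, of the entry rate of jobs routed through the station. A station attaining it is a *bottleneck*. Put
$$r=\lambda\mathbb EX,\qquad \rho=r/m .$$

Extend the entry process to the whole real line. The *nominal interval* of a visit to a station is the interval during which it would be served if the job never waited. By the displacement theorem, the nominal intervals at a station start at the points of a stationary Poisson process of rate at most $\lambda$, and their lengths are i.i.d.

Fix a horizon $T$. At a bottleneck, shorten each nominal interval to length $X\wedge T$, and let $N(u)$ count those that contain $u$. Thus $N$ is a stationary $M/G/\infty$ occupancy process. Define
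$$Z_s=\frac1s\int_0^sN(u)\,du,\qquad f_T(s)=\mathbb E(Z_s-m)^+ .$$

For a compound Poisson variable with jump measure $\nu$, call $H(z)=\int(y-z)^+\nu(dy)$, $z\ge0$, its *profile*. We use the same word for the centered variable. Its variance is $2\int H$.

An interval of length $x$ overlaps $[0,s]$ by more than $sy<x\wedge s$ for a set of starting times of measure $x+s-2sy$. Integrating over $y$ shows that $Z_s$ is compound Poisson with jumps in $(0,1]$ and profile
$$H_s(z)=(1-z)\,\lambda\,\mathbb E(X\wedge T-sz)^+,\qquad 0\le z\le1. \tag{1}$$
Its law is therefore explicit: $\log\mathbb Ee^{\theta(Z_s-\mathbb EZ_s)}=\theta^2\int_0^1e^{\theta z}H_s(z)\,dz$.

### 2.2. Performance Analysis Metrics

Let $Q(t)$ be the number of jobs waiting in the network at time $t$, and put
$$\overline W(T)=\frac1{\lambda T}\int_0^T\mathbb EQ(t)\,dt,\qquad \widehat W(T)=\frac1\lambda\sup_{t\le T}\mathbb EQ(t).$$
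The total entry rate lies between $\lambda$ and $J\lambda$. Up to this factor, $\overline W(T)$ is the mean waiting time accrued per job during $[0,T]$. Our approximation is
$$\Psi(T)=\frac1r\int_0^T\mathbb E(Z_s-m)^+\,ds, \tag{2}$$
which is nondecreasing in $T$.

**Worst Case Behavior.** For a level of conservatism $u\in(0,1)$, let $q_s(u)$ be the $u$-quantile of $Z_s$. Let $e_u(s)$ be the largest integral of $q_\cdot(u)$ over a subset of $[0,T]$ of measure $s$. Consider the uncertainty set of inputs that bring at most $e_u(s)$ units of work during $[T-s,T]$, for every $s$. The worst case backlog of a fluid server of rate $m$ is
$$\max_{s\le T}\,(e_u(s)-ms)=\int_0^T(q_s(u)-m)^+ds .$$
Quantiles of the form $r+\gamma s^{1/\alpha-1}$ with $\gamma>0$ give $e_u(s)=rs+\alpha\gamma s^{1/\alpha}$, which is the shape used by BBY. Whitt and You (2018) adapt such envelopes to the variance function of the input.

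**Average Case Behavior.** Averaging the worst case backlog over a uniform $u$ gives exactly $r\Psi(T)$.

**Theorem 1. (Transient Mean Wait in a Feedforward Network)** *There is an absolute constant $c>0$, and for each $J\ge1$ and $\rho_0\in(0,1)$ there are $\varepsilon\in(0,1/64]$ and $C<\infty$, with the following property. Under Assumption 1, suppose that $\rho_0\le\rho\le1$, and let $\kappa$ satisfy*
$$\mathbb E[X;X>\kappa]\le\varepsilon\,\mathbb EX. \tag{3}$$
*Then, for every $T>0$,*
$$c\,\Psi(T/4)-(J-1)\mathbb EX\;\le\;\overline W(T)\;\le\;\widehat W(T)\;\le\;C\,(\Psi(T)+\kappa).$$

A finite $\kappa$ always exists and does not depend on $m$, $\lambda$ or $T$. Eq. (3) implies
$$\mathbb EX\le2\kappa,\qquad \mathbb P(X>\kappa)\le2\varepsilon,\qquad \mathbb E(X\wedge\kappa)\ge\mathbb EX/2. \tag{4}$$
The routing enters $\Psi$ only through $\lambda$. Within the accuracy of the theorem, the network therefore behaves like its bottleneck in isolation.

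### 2.3. Comparison Tools

Write $\le_{cx}$ and $\le_{icx}$ for the convex and increasing convex orders. Write $\xi\preceq\eta$ if
$$\mathbb E(\xi-x)^+\le C\,\mathbb E(\eta-x)^+\quad\text{for all }x\in\mathbb R,$$
where $C$ does not depend on the distributions involved. This relation loses a constant factor but never moves the threshold. It is transitive, and it is preserved by positive scaling and by adding an independent variable to both sides. If $\xi_i\preceq\eta$ with a common constant, every convex combination of the $\xi_i$ satisfies the same relation.

The following lemmas are proved in Appendix A. All jump measures are finite, with bounded support in $(0,\infty)$.

**Lemma 1.** *If centered compound Poisson variables $\xi,\xi'$ have profiles $H\le H'$, then $\xi\le_{cx}\xi'$.*

This is a standard comparison (see Bergenthum and Rüschendorf 2007). With Eq. (1), it shows that $f_T$ is nonincreasing.

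**Lemma 2.** *For a Poisson family of subintervals of $[0,\tau]$ with finite intensity, let $U(u)$ be their total length inside $[0,u]$, minus its mean. Then $\sup_u|U(u)|\preceq2|U(\tau)|$, with an absolute constant.*

**Lemma 3.** *Let $\Lambda\ge1$ and $K\ge96\Lambda^2$. Every centered compound Poisson process $(Y_u)$ with positive jumps satisfies*
$$\Lambda\left(|Y_K|/K+\mathbb E|Y_1|\right)\preceq Y_1,$$
*with a constant depending only on $\Lambda$.*

## 3. Analysis of the Bottleneck Queue

We first bound from below the fluid queue fed by $N$. Let
$$M(\tau)=\max_{0\le s\le\tau}\int_{-s}^0(N(u)-m)\,du .$$

**Proposition 1. (Fluid Backlog)** *For an absolute constant $c>0$, $\;\mathbb EM(T)\ge c\,r\Psi(T)$.*

*Proof of Proposition 1.* We claim that, for an absolute $K\ge1$ and all $\tau>0$,
$$Z_{K\tau}\preceq\min_{\tau\le s\le2\tau}Z_s. \tag{5}$$
Write $X$ for $X\wedge T$, and choose the unit of time so that $\tau=1$. Let $(Y_u)$ be the centered compound Poisson process with jumps $X\wedge2$ at rate $\lambda$, and put $Y'_u=Y_{u/2}/4$. Split the intervals that meet $[0,2]$ into three independent families.

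(a) *Intervals covering $[0,2]$.* Their number is Poisson with mean $\lambda\mathbb E(X-2)^+$. Let $P$ be this number minus its mean.

(b) *Intervals ending in $[1/2,1]$.* Their centered total overlap $\eta$ with $[0,s]$ is the same for all $s\in[1,2]$. Their intensity is $\lambda/2$, and each overlap is at least $(X\wedge2)/4$. By Lemma 1, $Y_1'\le_{cx}\eta$.

(c) *All others.* Let $\eta'(s)$ be their centered overlap with $[0,s]$. Each has an endpoint in $[0,2]$, so $\eta'(2)\le_{cx}Y_4$. By Lemma 2, $b:=2\,\mathbb E\sup_{s\le2}|\eta'(s)|$ is at most $C\,\mathbb E|Y_1'|$.

The event $\sup|\eta'|\le b$ has probability at least $1/2$ and is independent of $(P,\eta)$. On this event,
$$\min_{1\le s\le2}Z_s-\lambda\mathbb EX\ge P+h(\eta-b),\qquad h(y)=\min(y,y/2).$$
On the other hand, $(X-Kz)^+\le(X-2)^++(X\wedge2-Kz)^+$. Eq. (1) and Lemma 1 then give
$$Z_K-\lambda\mathbb EX\le_{cx}P+Y_K/K,$$
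with independent summands. It remains to show that $Y_K/K\preceq h(\eta-b)$.

Since $Y_K=4Y'_{2K}$, Lemma 3 applied to $Y'$ gives $2|Y_K|/K+b\preceq\eta$ for a large absolute $K$. Thus $|Y_K|/K\preceq(\eta-b)/2$. For thresholds $x\ge0$ we have $(h(y)-x)^+=(y/2-x)^+$. For $x<0$ we have
$$(h(y)-x)^+\ge(y/2-x/2)^+,\qquad |Y_K|/K-x\le2(|Y_K|/K-x/2).$$
This proves Eq. (5).

Next,
$$M(2\tau)-M(\tau)\ge\Big(\min_{0\le s\le\tau}\int_{-2\tau}^{-s}(N-m)\Big)^+ .$$
By stationarity and Eq. (5), the right side has mean at least $c\tau f_T(K\tau)$. As $f_T$ is nonincreasing, this is at least $(c/K)\int_{K\tau}^{2K\tau}f_T$. Summing over $\tau=T/2,T/4,\dots$ completes the proof. □

We will use the following consequence of acyclicity and of the service discipline.

> **(I)** Given entries and routes, the waiting intervals of a job at stations up to $j$ are independent of its own service times at stations $j,j+1,\dots$

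*Proof of the lower bound in Theorem 1.* Fix a bottleneck $j$ and consider the jobs that enter after time $0$. Let $D(t)$ be the nominal work at $j$ up to time $t$, minus the work actually done there. Then $D\ge0$, and $D$ grows at least at the rate of the nominal occupancy minus $m$.

Define $N$ with horizon $T/4$, and let $t\in[T/2,T]$. Every interval counted by $N$ on $[t-T/4,t]$ starts after time $0$. Those belonging to jobs that entered before time $0$ have expected number at most $\lambda(J-1)\mathbb EX$, and so expected total length at most $(J-1)r\,\mathbb EX$. By Proposition 1,
$$\mathbb ED(t)\ge c\,r\Psi(T/4)-(J-1)r\,\mathbb EX .$$

A visit with service time $X$, nominal start $A$ and actual start $B$ contributes at most $X\,|[A,B)\cap[0,T]|$ to $\int_0^TD$. The interval $[A,B)$ is a union of forward translates of the job's waiting intervals at stations up to $j$. Hence (I) gives
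$$\mathbb E\int_0^TD\le\mathbb EX\cdot\mathbb E\int_0^TQ=rT\,\overline W(T).$$
Integrating the previous display over $[T/2,T]$ proves the bound. □

## 4. Analysis of Feedforward Networks

If $T\le\kappa$, the upper bound follows from $\mathbb EQ(t)\le J\lambda T$. Assume that $T>\kappa$. Capping every service time at $T$ does not change the network on $[0,T]$, so all service times in this section are capped. The symbols $r$ and $\mathbb EX$ keep their original values.

### 4.1. Worst Case Behavior

Fix $t\le T$ and $K\ge2$, and put
$$g_y(u)=(1+|u-t|/y)^{-2}.$$
This function increases with $y$, and $\int g_y=2y$.

**Echoes.** Consider a wait at station $l$ that ends by time $t$, and a station $j\ge l$ on the job's route. Let $S$ be the sum of the job's service times from $l$ to $j$ inclusive. The *echo* of this wait at $j$ is the waiting interval translated by $S$.

The echoes at $j$ of a job's successive waits are adjacent intervals, and the first begins where its nominal interval $L$ at $j$ ends. If $\Delta$ is the sum of an initial segment of these waits, then
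$$L+\Delta\subseteq L\cup(\text{the echoes of the waits in the segment}). \tag{6}$$
Define two error terms,
$$O_1=\sum\int_{\text{echo}}g_{KS},\qquad O_2=\sum\int_Lg_{KX'} .$$
The first sum is over echoes for which one of the service times in $S$ exceeds $\kappa$. The second is over nominal intervals $L$ and service times $X'>\kappa$ of the same job at another station.

**Scales.** Let $\tau$ range over the values $2T,T,T/2,\dots$ for which $\delta:=\tau/K\ge\kappa$. At scale $\tau$, a job is *small* if all its service times are at most $\delta$. At station $j$ we use three counts of the nominal intervals containing a given time:

- $N_1^j$ counts intervals of small jobs with length at most $\kappa$;
- $N_2^j$ counts intervals of small jobs with length above $\kappa$;
- $N_3^j$ counts intervals with length above $\delta$.

Let $r_1,r_2,r_3$ be the contributions to $\lambda\mathbb E(X\wedge T)$ from lengths in $(0,\kappa]$, $(\kappa,\delta]$ and $(\delta,T]$. Then $\mathbb EN_i^j\le r_i$, $r_1\ge r/2$ and $r_2\le r/64$. Let $U_i^j$ be the indefinite integral of $N_i^j-\mathbb EN_i^j$. For a constant $C_0$, put
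$$\Omega=\sum_{j}\sum_{i=1,2}\sum_{p\ge0}16^{-p}\operatorname*{osc}_{|u-t|\le C_04^p\tau}U_i^j(u),$$
$$\Gamma_\tau=\sup_\varphi\sum_j\int\varphi_j\,(N_3^j+r_1+r_2-m)+C_0\Omega .$$
Here osc denotes the supremum minus the infimum. The supremum in $\Gamma_\tau$ is over functions with
$$0\le\varphi_j\le C_0g_\tau,\qquad \sum_j\int\varphi_j\ge\tau/2. \tag{7}$$

**Theorem 2. (Worst Case Wait)** *In the setting above, there is $C_0$, depending only on $J$, such that on every sample path the virtual waiting time $V$ at time $t$ at any station satisfies*
$$r\,(V\wedge T)\le C_0(Km\kappa+O_1+O_2)+2\sum_\tau\Gamma_\tau^+ .$$

*Proof of Theorem 2.* We trace the wait back through a chain of earlier waits and balance the work along the chain. Constants $C$ in this proof depend only on $J$.

**Step 1: the chain.** A *node* is a triple $(j,b,w)$, with $b\le t$ and $w>0$, such that during $[b,b+w)$ all servers at $j$ are busy with jobs that reached $j$ by time $b$. We may assume $V>0$. The first node has $b=t$ and $w=V\wedge T$.

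Given a node, let $\sigma$ be the smallest time such that all servers at $j$ are busy on $I=[\sigma,b+w)$. Put $d=\max(\kappa,t-\sigma)$. A visit served during $I$ is *old* if its service began before $\sigma$, and *new* otherwise. There are at most $m$ old visits. New visits reached $j$ during $[\sigma,b]$, since a server is idle just before $\sigma$.

The *relevant* waits of such a visit are the job's upstream waits, together with its wait at $j$ if the visit is old. All of them end by time $t$. If $\Delta$ is their sum, then $L+\Delta$ begins at the arrival of a new visit, or at the start of service of an old one. In both cases the work done on the visit during $I$ is at most
$$|(L+\Delta)\cap I|. \tag{8}$$

Call a relevant wait *$x$-recent* if the job's service times from the station of that wait to $j$ inclusive are all at most $x$. Let $F(x)$ be the length of the longest $x$-recent wait, or $0$ if there is none. This function is bounded, nondecreasing and right-continuous. Put
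$$R=\min\{x\ge d:F(x)\le x\},\qquad\text{so that}\quad R=\max(d,F(R)).$$
From now on, *recent* means $R$-recent, and the other relevant waits are *remote*. The remote waits of a job precede its recent ones.

Let $w^{\rm up}$ be the longest recent upstream wait and $w^{\rm loc}$ the longest recent wait at $j$. If both vanish, the chain stops, and we set $w'=\eta=0$. Otherwise the next node is a wait of length $w'$, chosen as follows.

(a) *Local step.* If $64Jw^{\rm up}\le w^{\rm loc}$, take $w'=w^{\rm loc}$ and set $\eta=1/16$.

(b) *Upstream step.* Otherwise take $w'=w^{\rm up}$ and set $\eta=4J$.

In every case,
$$rJw^{\rm up}+\frac r{64}w^{\rm loc}\le\eta\,r_1w',\qquad R\le\max(d,64Jw'). \tag{9}$$
Local steps decrease $\sigma$, and there are at most $J-1$ upstream steps. The chain is therefore finite. It does not depend on $\tau$.

**Step 2: the scale.** Let $I'$ and $d'$ refer to the next node. After a local step, $R\le\max(d,w')$ and the chosen wait ends no earlier than $\sigma-R$. Hence $d'\le2d+2|I'|$. After an upstream step, the chosen wait ends no earlier than $\sigma-2JR$. Hence $d'\le C(d+|I'|)$.

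Number the nodes $n=0,1,\dots$ and put $\ell_n=\max(\kappa,|I_n|)$. Let $n^*$ maximize $4^{-n}\ell_n$. Choose $\tau\in\{2T,T,\dots\}$ with $\tau/2<\ell_{n^*}\le\tau$. Then $\ell_n\le4^{n-n^*}\tau$. Since $d_0\le\ell_0$ and there are fewer than $J$ upstream steps, induction and Eq. (9) give
$$d_n\le R_n\le C\,4^{n-n^*}\tau. \tag{10}$$
If $\tau<K\kappa$, then $w_0\le\ell_0<K\kappa$ and we are done. Otherwise $\delta\ge\kappa$ and $|I_{n^*}|>\tau/2$.

**Step 3: the work balance at one node.** The work done during $I$ equals $m|I|$. Old visits of length at most $\kappa$ account for at most $m\kappa$. We bound the other visits by Eq. (8). For new visits of length at most $\kappa$, we may replace $I$ there by $[\sigma,b+\kappa]$.

For a visit of length above $\delta$, Eq. (6) bounds the work by $|L\cap I|$ plus the length of its echoes inside $I$.

For a visit of length at most $\delta$, we remove the recent waits from $\Delta$ and extend the window to the left by the same amount. The extension is at most $Jw^{\rm up}$ for a new visit and $Jw^{\rm up}+w^{\rm loc}$ for an old one. We then apply Eq. (6) to the remote waits. Altogether,
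$$m|I|\le m\kappa+\int_{\sigma-Jw^{\rm up}}^{b+\kappa}N_1^j+\int_{\sigma-Jw^{\rm up}-w^{\rm loc}}^{b+w}N_2^j+\int_IN_3^j+\mathcal E .$$
The remainder $\mathcal E$ is the total length of three kinds of pieces.

(i) Parts inside $I$ of echoes belonging to visits of length above $\delta$.

(ii) Parts of echoes of remote waits that lie in $[t-(J+2)R,\;t+X]$, where $X$ is the length of the visit. For these echoes $S>R$ and $S\ge X$, so $g_{KS}\ge(J+3)^{-2}$ on such a part. One of the service times in $S$ exceeds $R\ge\kappa$.

(iii) Parts, inside the windows of integration, of nominal intervals of length at most $\delta$ whose jobs are not small.

Center the first two integrals, use $\mathbb EN_i^j\le r_i$ and $r_1\le m$, and apply Eq. (9). This yields
$$r_1(w-\eta w')\le2m\kappa+\int_I(N_3^j+r_1+r_2-m)+\operatorname{osc}U_1^j+\operatorname{osc}U_2^j+\mathcal E, \tag{11}$$
where the oscillations are taken over the windows of integration.

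**Step 4: summation.** Put $p(n)=(n-n^*)^+$. By Eq. (10), the windows of node $n$ lie within distance $C4^{p(n)}\tau$ of $t$. Define
$$c_0=1,\qquad c_{n+1}=\eta_nc_n+\mathbb 1\{n+1=n^*\}.$$
Then $c_{n^*}\ge1$, and $\sum_{n:\,p(n)\ge p}c_n\le C16^{-p}$ for all $p\ge0$. Consequently,
$$\sum_nc_n\mathbb 1\{u\text{ lies in a window of node }n\}\le Cg_\tau(u). \tag{12}$$

Multiply Eq. (11) at node $n$ by $c_n$ and add. The left side is at least $r_1w_0\ge rw_0/2$. Let $\varphi_j$ be the sum of $c_n\mathbb 1_{I_n}$ over the nodes at station $j$. For $C_0$ large, these functions satisfy Eq. (7), and the oscillations add up to at most $C_0\Omega$. The integrals and oscillations together thus contribute at most $\Gamma_\tau$.

Pieces of kind (i) have $KS>\tau$, so by Eq. (12) they contribute at most $CO_1$. Pieces of kind (ii) contribute at most $CO_1$ because $\sum c_n\le C$. A piece of kind (iii) belongs to a job with a service time $X'>\delta$ at another station, so by Eq. (12) these pieces contribute at most $CO_2$. □

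### 4.2. Average Case Behavior

**Proposition 2. (Contribution of One Scale)** *There are $K$ and $C$, depending only on $J$, such that $\mathbb E\Gamma_\tau^+\le C\tau f_T(\delta/2)$ at every scale.*

*Proof of Proposition 2.* Write $Z_{\delta/2}=Z'+Z''$, where the independent summands come from lengths at most $\delta$ and above $\delta$. We compare $\Omega$ with $Z'$ and the long visits with $Z''$.

**(a) Small jobs.** Let $(Y_u)$ be the centered compound Poisson process whose jump measure is $\lambda\delta$ times the law of $X\wedge T$ restricted to $(0,\delta]$. By Eq. (1) and Lemma 1, an increment of $U_i^j$ over a time $\tau=K\delta$ is dominated by $Y_K$ in convex order, for $i=1,2$. By Lemma 2, the oscillation over such an interval is $\preceq4|Y_K|$.

Cover each window in $\Omega$ by intervals of length $\tau$. Since $\sum_p4^p16^{-p}<\infty$, $\Omega$ is at most a constant times a convex combination of such oscillations. Thus $\Omega\preceq C|Y_K|$. For $K$ large, Lemma 3 gives
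$$2C_0\Omega/\tau\preceq Y_1/(2\delta).$$
The profile of $Y_1/(2\delta)$ is $\frac\lambda2\mathbb E[(X\wedge T-2\delta z)^+;X\wedge T\le\delta]$. It vanishes for $z\ge1/2$, so by Eq. (1) it is at most the profile of $Z'$. Hence
$$r_1+r_2+2C_0\Omega/\tau\preceq Z'. \tag{13}$$

**(b) Two sampling points.** For stations $j,j'$ and times $v\ge u+\delta$, put
$$B=\tfrac12\big(N_3^j(u)+N_3^{j'}(v)\big).$$
This is compound Poisson with jumps $1/2$ and $1$, and its mean is at most $r_3$. Let $q$ be the intensity of unit jumps. If $j=j'$, then $q\le\lambda\mathbb E(X\wedge T-\delta)^+$. If $j\ne j'$, then $q\le r_3\mathbb P(X>\delta)\le r_3/2$. In both cases
$$q\le q_0:=\lambda\mathbb E[X\wedge T-\delta/2;\;X\wedge T>\delta].$$
Add independent jumps of size $1/2$ until the mean equals $r_3$. On $[0,1]$ the resulting profile is
$$q(1-z)+(r_3-q)(1-2z)^+\le q_0(1-z)+(r_3-q_0)(1-z)^2 .$$
By Eq. (1), the right side is the profile of $Z''$. Therefore
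$$B\le_{icx}Z''. \tag{14}$$

**(c) Removing the supremum.** Normalize a family $\varphi$ satisfying Eq. (7) to a probability density $\bar\varphi$ on stations and times. Then $\bar\varphi_j\le2C_0g_\tau/\tau$. Cut the time axis into four consecutive intervals of $\bar\varphi$-mass $1/4$. Each has length at least $\tau/(8JC_0)$, which is at least $\delta$ for $K$ large.

With probability $1/2$ choose the first and third intervals, and otherwise the second and fourth. Sample a point from $\bar\varphi$ conditioned on each chosen interval, independently. The two points $(j,u)$ and $(j',v)$ satisfy $v\ge u+\delta$. Their joint density is at most $C\tau^{-2}g_\tau(u)g_\tau(v)$, and the average of $B$ over this sampling is $\sum_j\int\bar\varphi_jN_3^j$. The mass of $\varphi$ lies between $\tau/2$ and $C\tau$. Jensen's inequality now gives
$$\Gamma_\tau^+\le C\tau\sum_{j,j'}\iint_{v\ge u+\delta}\frac{g_\tau(u)g_\tau(v)}{\tau^2}\Big(B+r_1+r_2+\frac{2C_0\Omega}\tau-m\Big)^+du\,dv,$$
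because the right side does not depend on $\varphi$.

The variable $\Omega$ depends only on small jobs and $B$ only on the others, so they are independent. Take expectations and apply Eqs. (13) and (14). □

*Proof of the upper bound in Theorem 1.* Fix $K$ as in Proposition 2. The constants below depend only on $J$, and in particular not on $\varepsilon$. Let $Q^*=\sup_{t\le T}\mathbb EQ(t)$, which is finite.

Since $f_T$ is nonincreasing, Proposition 2 gives
$$\sum_\tau\mathbb E\Gamma_\tau^+\le C\int_0^Tf_T=Cr\Psi(T).$$

Fix a route and stations $l\le j$ on it. Let $\mathcal A$ be the event that one of the service times in $S$ exceeds $\kappa$. By (I), the corresponding part of $\mathbb EO_1$ is at most
$$\int_0^t\mathbb EQ(u)\,\mathbb E[g_{KS}(u+S);\mathcal A]\,du\le2KQ^*\,\mathbb E[S;\mathcal A].$$
By Eqs. (3) and (4), $\mathbb E[S;\mathcal A]\le2J^2\varepsilon\,\mathbb EX$. There are fewer than $2^J$ routes, so $\mathbb EO_1\le C\varepsilon Q^*\mathbb EX$.

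Integrating over entry times gives $\mathbb EO_2\le C\lambda(\mathbb EX)^2\le Cm\kappa$. Theorem 2 therefore yields, at every station and every $t\le T$,
$$r\,\mathbb E(V\wedge T)\le C\big(m\kappa+r\Psi(T)+\varepsilon Q^*\mathbb EX\big). \tag{15}$$

It remains to pass from virtual waits to queue lengths. Let $\Sigma$ be the sum of $X\wedge\kappa$ over the $Q_j(t)$ jobs waiting at station $j$ at time $t$. By (I) and Eq. (4),
$$\mathbb E\Sigma\ge\mathbb EQ_j(t)\,\mathbb EX/2 .$$
All these jobs start service by $t+V$, so $\Sigma\le m(V+\kappa)$. Also $\Sigma\le\Xi$, where $\Xi$ is the same sum over all jobs that enter during $[0,T]$ and are routed through $j$. Hence
$$\Sigma\le2m(V\wedge T)+m\kappa+(\Xi-2mT)^+ .$$
The variable $\Xi$ has mean at most $mT$ and variance at most $\kappa mT$, so the last term has mean at most $\kappa/4$.

Combine this with Eq. (15), sum over stations, and take the supremum over $t$. We obtain
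$$Q^*\le\frac C\rho\Big(\lambda\Psi(T)+\frac{\lambda\kappa}\rho+\varepsilon Q^*\Big).$$
Choosing $\varepsilon\le\min\{1/64,\rho_0/(2C)\}$ absorbs the last term. □

## 5. Insights for Heavy-Tailed Systems

Let $k=m(1-\rho)$ be the spare capacity at the bottleneck. We write $\asymp$ for two-sided bounds with constant factors.

**Theorem 3. (Pareto Service Times)** *Under Assumption 1, let $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$, with $1<\alpha<2$, and let $1/2\le\rho\le1$. Let $W$ denote either $\overline W$ or $\widehat W$, and put*
$$T_0=m^{1/(\alpha-1)},\qquad T_*=(1-\rho)^{-1/(\alpha-1)} .$$

(a) *If $k\ge3/(\alpha-1)$, then for all $T>0$, with constants depending only on $\alpha$ and $J$,*
$$1+W(T)\asymp1+(T\wedge T_*)^{3-\alpha}/T_0 .$$

(b) *For any $k\ge0$, let $\beta=k+1/\alpha$ if $k$ is an integer, and $\beta=\lceil k\rceil$ otherwise. With constants depending only on $\alpha$, $J$ and $k$,*
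$$1+W(T)\asymp\begin{cases}1+T^{3-\alpha}/T_0,&T\le T_0,\\[4pt] T_0^{2-\alpha}\Big(1+\displaystyle\int_1^{T/T_0}u^{-(\alpha-1)\beta}\,du\Big),&T>T_0.\end{cases}$$

The proof is in Appendix A4. We draw four conclusions under these assumptions.

**Growth can be superlinear.** Long jobs accumulate in service slowly, and at time $T$ they have yet to occupy about $mT^{1-\alpha}$ servers. The gradual loss of this cushion produces the exponent $3-\alpha>1$. For fixed $k$, this growth lasts from $T_0^{1/(3-\alpha)}$ to $T_0$. Hence no nonnegative concave function of $T$ stays within a constant factor of $1+W(T)$ uniformly in $m$. The BBY closed form for an initially empty queue is the running maximum of a concave function, and every average of such functions is concave. The uncertainty sets must therefore depend on the horizon, as they do in Section 2.2.

**Relaxation time.** In part (a), when the eventual mean wait is large, the time needed to reach a constant fraction of it has order $(1-\rho)^{-1/(\alpha-1)}$, whatever the number of servers.

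**Staffing.** Part (a) gives
$$1+\sup_TW(T)\asymp1+\big(m^{2-\alpha}/k^{3-\alpha}\big)^{1/(\alpha-1)} .$$
In this range, the mean wait stays bounded as $m$ grows exactly when $k$ is at least of order $m^{(2-\alpha)/(3-\alpha)}$.

**Bounded mean delay.** By part (b), the mean wait in the network is bounded in time if and only if $(\alpha-1)\beta>1$. For one station, this agrees with Foss and Korshunov (2012) at non-integer load, and with Blanchet and Murthy (2015) for $m=2$, $k=1$.

## 6. Concluding Remarks

For initially empty acyclic networks of identical multi-server stations with Poisson input, one average of worst case values gives the order of the transient mean wait, up to an additive term on the scale of a service time. The constant factors are the same for all service distributions, horizons, numbers of servers, and utilizations in $[\rho_0,1]$.

The constants are large, and we have not determined their dependence on $J$. The theorem does not give the order of waits much smaller than $\kappa$. Heavy-tailed arrivals, initial backlogs and round-robin routing, which BBY also consider, remain open.

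## References

F. Baccelli and S. Foss. Moments and tails in monotone-separable stochastic networks. *Annals of Applied Probability*, 14:612–650, 2004.

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient multi-server queues and feedforward networks. Manuscript submitted to *Operations Research*.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

J. Bergenthum and L. Rüschendorf. Comparison of semimartingales and Lévy processes. *Annals of Probability*, 35:228–254, 2007.

J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. arXiv:1502.04431, 2015.

S. Borst and B. Zwart. Fluid queues with heavy-tailed M/G/∞ input. *Mathematics of Operations Research*, 30:852–879, 2005.

S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. *Mathematics of Operations Research*, 37:201–218, 2012.

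D. A. Goldberg and Y. Li. Heavy-tailed queues in the Halfin–Whitt regime. arXiv:1707.07775, 2017.

V. Gupta, M. Harchol-Balter, J. G. Dai, and B. Zwart. On the inapproximability of M/G/K: why two moments of job size distribution are not enough. *Queueing Systems*, 64:5–48, 2010.

P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. *Annals of Probability*, 29:447–466, 2001.

Y. Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015, 2025.

Y. Li and D. A. Goldberg. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628, 2017.

J. Reed. The G/GI/N queue in the Halfin–Whitt regime. *Annals of Applied Probability*, 19:2211–2269, 2009.

A. Scheller-Wolf. Necessary and sufficient conditions for delay moments in FIFO multiserver queues with an application comparing $s$ slow servers with one fast one. *Operations Research*, 51:748–758, 2003.

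A. Scheller-Wolf and K. Sigman. Delay moments for FIFO GI/GI/s queues. *Queueing Systems*, 25:77–95, 1997.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems*, 36:71–87, 2000.

W. Whitt and W. You. Using robust queueing to expose the impact of dependence in single-server queues. *Operations Research*, 66:184–199, 2018.

## Appendix A

### A1. Proof of Lemma 1

Let $\nu,\nu'$ be the jump measures, and let $\xi_u$ be centered compound Poisson with jump measure $(1-u)\nu+u\nu'$. For a smooth convex $\Phi$ with bounded second derivative,
$$\begin{aligned}\frac d{du}\mathbb E\Phi(\xi_u)&=\int\mathbb E[\Phi(\xi_u+y)-\Phi(\xi_u)-y\Phi'(\xi_u)]\,(\nu'-\nu)(dy)\\&=\int_0^\infty\mathbb E\Phi''(\xi_u+z)\,(H'(z)-H(z))\,dz\ge0 .\end{aligned}$$
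General convex functions follow by approximation. □

### A2. Proof of Lemma 2

Concentrate the length of each interval at an independent uniform point of that interval. Let $\widetilde U$ be the resulting centered cumulative process. It has independent increments, its conditional mean given the intervals is $U$, and $\widetilde U(\tau)=U(\tau)$.

Let $\widetilde U'$ be an independent copy. Jensen's inequality, applied twice, gives $\sup|U|\le_{icx}\sup|\widetilde U-\widetilde U'|$. Lévy's inequality for symmetric independent increments gives
$$\mathbb P\big(\sup|\widetilde U-\widetilde U'|>x\big)\le2\,\mathbb P\big(|\widetilde U(\tau)-\widetilde U'(\tau)|>x\big).$$
Finally, $|\widetilde U(\tau)-\widetilde U'(\tau)|\le_{icx}2|U(\tau)|$ by convexity. □

### A3. Proof of Lemma 3

We separate the few largest jumps from the rest, as is usual for sums of independent variables (see Hitczenko and Montgomery-Smith 2001). Let $\nu$ be the jump measure, and write
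$$B(\nu)=\Lambda(|Y_K|/K+\mathbb E|Y_1|).$$
By Lemma 1, decreasing $K$ increases $B(\nu)$ in increasing convex order. Since $B(\nu)\ge0$ and we compare it with centered variables, it suffices to check thresholds $x\ge0$. We first prove $B(\nu)\preceq Y_{1/2}$ in two cases.

**(a) The total mass $q$ of $\nu$ is at most one.** We may take $K=16\Lambda$. Let $\Sigma_i$ be a sum of $i$ independent jumps, each of mean $\mu$. Let $n$ be an independent Poisson variable with mean $Kq$. Then
$$B(\nu)\le\Lambda(\Sigma_n/K+3q\mu)\le_{cx}4\Lambda\Sigma_n/K=\Sigma_n/4 .$$
For a fixed $n\in\{2i-1,2i\}$ with $i\ge1$, we have $\Sigma_n/n\le_{cx}\Sigma_i/i$. Hence
$$\Sigma_n/4\le_{icx}\Sigma_i/2\le_{cx}\Sigma_i-i\mu/2\le\Sigma_i-q\mu/2 .$$
The last variable has the law of $Y_{1/2}$ given $i$ jumps. Moreover,
$$\mathbb P(n\ge2i-1)\le\frac{(Kq)^{2i-1}}{(2i-1)!}\le C_\Lambda\,e^{-q/2}\frac{(q/2)^i}{i!}.$$
Summing over $i\ge1$ proves the claim.

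**(b) The jumps are at most $b$, and $\int y^2\,d\nu\ge b^2$.** Let $\psi$ be the logarithmic moment generating function of $Y_{1/2}$, and let $\sigma^2$ be its variance. Then $b\le2\sigma$, and for $\theta\ge0$,
$$\sigma^2\le\psi''(\theta)\le\sigma^2+b\psi'(\theta).$$
For $x\ge10\Lambda\sigma$, choose $\theta$ with $\psi'(\theta)=2x$. Under exponential tilting by $\theta$, the mean is $2x$ and the variance is at most $\sigma^2+4\sigma x\le x^2/2$. By Chebyshev's inequality, the tilted probability of $(x,3x)$ is at least $1/2$. Since $\psi\ge0$,
$$\mathbb P(Y_{1/2}>x)\ge\tfrac12e^{-3\theta x}. \tag{16}$$

The function $\psi'$ is convex and vanishes at $0$, and the jumps are positive. Hence $\psi(\pm u\theta)\le u^2\theta x$ for $0\le u\le1$. Also $\Lambda\mathbb E|Y_1|\le x/2$. Chernoff's bound with $u=1/(8\Lambda)$ gives
$$\mathbb P(B(\nu)>x)\le\mathbb P\Big(|Y_K|>\frac{Kx}{2\Lambda}\Big)\le2e^{-K\theta x/(32\Lambda^2)}\le4\,\mathbb P(Y_{1/2}>x).$$
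At $x=10\Lambda\sigma$, Eq. (16) and $\theta\le2x/\sigma^2$ give $\mathbb P(Y_{1/2}>x)\ge\frac12e^{-600\Lambda^2}$. This covers all smaller $x\ge0$. Integrating the tails proves the claim.

**(c) The general case.** If the mass is at most one, use (a) and $Y_{1/2}\le_{cx}Y_1$. Otherwise write $\nu=\nu'+\nu''$, where $\nu'$ has mass one and lives on $[b,\infty)$, and $\nu''$ lives on $(0,b]$. Let $\nu^*$ be $\nu''$ plus a unit mass at $b$. The triangle inequality and Lemma 1 give
$$B(\nu)\le_{icx}B(\nu')+B(\nu^*),$$
with independent summands. By (a) and (b), this sum is $\preceq$ the centered compound Poisson variable with jump measure $(\nu'+\nu^*)/2$. Its profile is at most that of $\nu$, and Lemma 1 finishes the proof. □

### A4. Proof of Theorem 3

The claimed expressions change by a bounded factor when $T$ is divided by four. By Theorem 1, it suffices to prove them for $1+\Psi(T)$. Since $\Psi(T)\le T$, we may assume $T\ge1$. Put
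$$v=v(s)=ms^{1-\alpha},\qquad k_T=k+\lambda\mathbb E(X-T)^+\asymp k+v(T).$$
Then $Z_s-m=\xi-k_T$, where $\xi$ is centered compound Poisson with jumps in $(0,1]$. By Eq. (1), its variance is $O(v)$ for all $s$, and is $\asymp v$ for $1\le s\le T/2$.

We use Bennett's (1962) inequality in the following form. If $\xi$ is centered compound Poisson with jumps in $(0,1]$ and variance $\sigma^2$, then for $x\ge2n>0$,
$$\mathbb P(\xi\ge x)\le(1+x/\sigma^2)^{-x/2}\le(2n\sigma^2/x^2)^n. \tag{17}$$

**Step 1: the case $k_T\ge3/(\alpha-1)$.** Define $s_T$ by $v(s_T)=k_T^2$. The variance bound and Eq. (17) with $n=3/(2(\alpha-1))$ give
$$f_T(s)\le Ck_T\min\{(s_T/s)^{(\alpha-1)/2},\,(s_T/s)^{3/2}\}.$$
Thus $r\Psi(T)\le Ck_Ts_T$.

For the lower bound, $k_T^2\ge k_T\ge c\,v(T)$ implies $s_T\le CT$. Let $1\le s\le c's_T$ with $c'$ small. Then $s\le T/2$, and $\sigma^2=\operatorname{Var}\xi$ is at least a large multiple of $k_T^2$. Since $\mathbb E\xi^4\le3\sigma^4+\sigma^2$, Hölder's inequality gives $\mathbb E\xi^+\ge\sigma/4\ge2k_T$. Hence $f_T(s)\ge k_T$. As $k_T\le m$, we conclude that
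$$1+\Psi(T)\asymp1+k_Ts_T/m .$$
Substituting $k_T/m\asymp(T\wedge T_*)^{1-\alpha}$ proves (a). It also proves (b) for $T\le cT_0$ with $c$ small, because there $k_T\asymp v(T)$ is large.

**Step 2: fixed $k$ and small $v$.** We show that $f_T(s)\le Cv^\beta$ for $s\le T$, and that $f_T(s)\ge cv^\beta$ for $s\le T/2$. The computation preceding Eq. (1) shows that jumps of $Z_s$ larger than $y\in(0,1)$ have intensity
$$\lambda\mathbb E[X\wedge T+s-2sy;\;X\wedge T>sy]\le Cvy^{-\alpha}.$$
If $s\le T/2$, unit jumps have intensity $\asymp v$. Moreover, jumps in $(y,1)$ then have intensity at least $cvy^{-\alpha}$ for $1/s\le y\le1/2$.

*Upper bound.* Let $i=\lceil k\rceil$, and fix a small $\theta>0$ depending on $k$. Let $P$ count the jumps above $\theta$, so that $\mathbb EP=O(v)$. Let $\zeta$ be the centered sum of the other jumps. Then $Z_s-m\le P+\zeta-k$.

Bounding the jumps below $v^{1/\alpha}$ by their variance and the rest by their mean gives $\mathbb E|\zeta|\le Cv^{1/\alpha}$. For $\theta$ small, Eq. (17) applied to $\zeta/\theta$ gives $\mathbb E(\zeta-(k-i+1))^+\le Cv^{k+1}$. Separating the cases $P<i$, $P=i$ and $P>i$, we obtain
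$$f_T(s)\le C\big(v^{k+1}+v^i(i-k+v^{1/\alpha})+v^{i+1}\big)\le Cv^\beta .$$

*Lower bound.* With probability at least $cv^i$ there are exactly $i$ unit jumps. On this event, $Z_s-m\ge i-k+\zeta'-Cv$, where $\zeta'$ is the independent centered sum of the other jumps. If $i>k$, Jensen's inequality gives $f_T(s)\ge cv^i$.

If $i=k$, note that $v^{1/\alpha}\ge1/s$, so the jumps of $\zeta'$ above $v^{1/\alpha}$ have intensity bounded below. Lemma 1 then gives $\mathbb E(\zeta')^+\ge cv^{1/\alpha}$, which dominates $Cv$. Hence $f_T(s)\ge cv^{k+1/\alpha}$.

**Step 3: integration.** Let $T\ge cT_0$, and recall that $v(s)=(s/T_0)^{1-\alpha}$. Since $f_T\le C\sqrt v$, the range $s\le CT_0$ contributes at most $CT_0/m=CT_0^{2-\alpha}$ to $\Psi(T)$. Conversely, Step 1 and the monotonicity of $\Psi$ give $1+\Psi(T)\ge cT_0^{2-\alpha}$. Integrating the bounds of Step 2 over the remaining range proves (b). □
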